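# Minimax hypothesis testing for Fourier ellipsoids with an $L_p$-ball removed

Claude

*Autonomous unpublished manuscript*

**Abstract.** A periodic signal $f$ is observed in Gaussian white noise of level $\varepsilon\to0$. We test $f=0$ against the signals whose Fourier coefficients lie in an $l_q$-ellipsoid with semi-axes $Rk^{-s}$ and whose $L_p$-norm is at least $\rho_\varepsilon$. Ingster and Suslina classified such problems when the ellipsoid and the removed ball are described in the same basis. We treat $1\le q<2<p<\infty$, $s>0$, where the first is tied to frequency and the second to time. Apart from two boundary values of $p$, the parameters split into four regions. One is trivial, and in the other three we find the exact order of the critical radius. In two of them it is a power of $\varepsilon$ times a power of $\log\log\varepsilon^{-1}$, although all parameters are known. This factor comes from signals supported, in frequency or in time, by short arithmetic progressions with a common unknown difference. The matching upper bounds rest on a moment inequality for Fourier transforms of sparse vectors whose support cannot be predicted from a small sample.

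**AMS Subject Classification.** 62G10, 62G20, 42A05.

**Keywords and phrases:** Minimax hypothesis testing, Fourier ellipsoids, arithmetic progressions.

## 1. Introduction

### 1.1. Setting

We observe
$$dX_\varepsilon(t)=f(t)\,dt+\varepsilon\,dW(t),\qquad t\in[0,1],$$
where $f\in L_2(0,1)$ is real and has mean zero. Put $e(t)=e^{2\pi\mathrm it}$ and $f_k=\int f(t)e(-kt)\,dt$. An equivalent observation is
$$x_k=v_k+\xi_k,\qquad v_k=f_k/\varepsilon,\qquad k\ge1,$$
where the $\xi_k$ are independent standard complex Gaussian variables, $\mathbf E|\xi_k|^2=1$.

We test $H_0:f=0$ against $f\in S_\varepsilon$. For $\alpha\in(0,1)$, let $\beta(\alpha,S_\varepsilon)$ be the infimum, over tests of level $\alpha$, of the largest second kind error on $S_\varepsilon$.

### 1.2. Alternatives

We consider
$$S_\varepsilon=\Big\{f:\ \sum_{k\ge1}k^{sq}|f_k|^q\le R^q,\quad \|f\|_p\ge\rho_\varepsilon\Big\},\qquad\rho_\varepsilon\to0.$$
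Throughout the paper the parameters are fixed and satisfy
$$1\le q<2<p<\infty,\qquad s>0,\qquad R>0.\tag{1.1}$$
Up to a factor in the radius, the first constraint defines the ellipsoid $E_{q,s}$ of Ingster and Suslina [10] in the trigonometric basis. For $q=1$ it is a ball of a weighted Wiener algebra, and for $q=s=1$ it is the periodic version of the class of Barron [2].

We call $\rho^*_\varepsilon$ a *critical radius* if, for every $\alpha\in(0,1)$,
$$\beta(\alpha,S_\varepsilon)\to0\ \text{ when }\rho_\varepsilon/\rho_\varepsilon^*\to\infty,\qquad \beta(\alpha,S_\varepsilon)\to1-\alpha\ \text{ when }\rho_\varepsilon/\rho_\varepsilon^*\to0.$$

### 1.3. Discussion

In [10] the two bodies which define the alternative have common axes. Ellipsoids are related there to the trigonometric basis, and $L_p$-balls to a wavelet basis. We ask what becomes of the classification when each body keeps its own basis.

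The cases $p=2$ and $q=2$ are covered by [10], since one of the two bodies then fits both bases. Earlier results in this direction are due to Ermakov [6], Ingster [8], Lepski and Spokoiny [14] and Spokoiny [19]; see also the book [11]. The later studies of $l_q$-bodies by Baraud [1], Laurent *et al.* [13], Ingster *et al.* [9] and Collier *et al.* [4] remove a Hilbert ball. Cai *et al.* [3] detect sparse sums of sinusoids, with separation measured by their amplitudes. We know of no testing results in the range (1.1).

In this range the $L_p$-norm depends on the additive structure of the spectrum. Consider $\sqrt n$ frequencies of order $n$, with coefficients of the size of the noise. Arrange them in progressions of length $L$ with a common difference. This multiplies the $L_p$-norm by $L^{1/2-1/p}$. If the difference is random, the signal remains undetectable as long as $e^{CL}\le\log n$. Thus a power of $\log\log n$ is gained.

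The main result of the paper is that no other arrangement gains more. Iterated logarithms are familiar as the price of unknown smoothness (Spokoiny [18]). Here they appear for a single known ellipsoid.

### 1.4. Structure of the paper

Section 2 states the results, and Section 3 describes the test procedures. The lower bounds for the new types are proved in Section 4 and the upper bounds in Sections 5–8. Section 9 treats the degenerate and trivial types.

The lower bounds use the second moment method and the three-point priors of [8, 10]. The sampling arguments go back to Maurey (see Pisier [15]); in Fourier analysis they were used by Rudelson and Vershynin [16] and by Croot and Sisask [5]. Filtering before thresholding appears in Hall and Jin [7]. Lemma 6.1 is in the spirit of the $\Lambda(p)$ inequalities of Rudin [17], and one step of its proof is modelled on Kővári, Sós and Turán [12].

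## 2. Types of asymptotics

Put
$$p_1=\frac{8s+4/q}{4s+1},\qquad p_2=4s+\frac4q,\qquad \Lambda=\log\log\varepsilon^{-1}.$$
Under (1.1) we have $2<p_1<p_2$. Also put
$$\vartheta_1=\frac1{4s+2/q},\qquad\vartheta_2=\frac{2-2/p}{4s+4/q-1},\qquad\vartheta_3=\frac{1/2-1/p}{s+1/q-1/2}.$$

### 2.1. Trivial type

**Theorem 1.** *Assume (1.1) and $s+1/q\le1-1/p$. There is $c>0$ such that $\beta(\alpha,S_\varepsilon)=1-\alpha$ whenever $\rho_\varepsilon\le cR$.*

This region lies inside $\{p>p_2\}$, because $4(1-1/p)<p$.

### 2.2. Degenerate type

**Theorem 2.** *Assume (1.1), $p>p_2$ and $s+1/q>1-1/p$. Then a critical radius is*
$$\rho_\varepsilon^*=\big(\varepsilon\sqrt{\log\varepsilon^{-1}}\big)^{1-\vartheta_3}.$$

Theorems 1 and 2 are proved in Section 9.

### 2.3. Arithmetic types $A_1$ and $A_2$

**Theorem 3.** *Assume (1.1).*

1. *If $2<p<p_1$ (type $A_1$), then a critical radius is*
$$\rho^*_\varepsilon=\varepsilon^{1-\vartheta_1}\,(\log\log\varepsilon^{-1})^{1/2-1/p}.$$
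2. *If $p_1<p<p_2$ (type $A_2$), then a critical radius is*
$$\rho^*_\varepsilon=\varepsilon^{1-\vartheta_2}\,(\log\log\varepsilon^{-1})^{(1/q-1/2)\vartheta_2}.$$

Theorem 3 is proved in Sections 4–8. Its rates correspond to a critical frequency $n_\varepsilon$, defined by
$$A_1:\qquad n_\varepsilon^{s+1/(2q)}=R/\varepsilon,\qquad\rho^*_\varepsilon\asymp\varepsilon n_\varepsilon^{1/4}\Lambda^{1/2-1/p},\tag{2.1}$$
$$A_2:\qquad n_\varepsilon^{s+1/q-1/4}\Lambda^{1/2-1/q}=R/\varepsilon,\qquad\rho^*_\varepsilon\asymp\varepsilon n_\varepsilon^{(p-1)/(2p)}.\tag{2.2}$$
The hardest signals are sparse in frequency for $A_1$ and sparse in time for $A_2$. The power of $\Lambda$ vanishes at $p=2$ in the first case and at $q=2$ in the second. There the formulas reduce to the rates of the Gaussian type $G_2$ of [10].

For example, for $q=s=1$ the partition is as follows.

| Range of $p$ | Type | Critical radius |
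|---|---|---|
| $2<p<12/5$ | $A_1$ | $\varepsilon^{5/6}\Lambda^{1/2-1/p}$ |
| $12/5<p<8$ | $A_2$ | $\varepsilon^{(5+2/p)/7}\Lambda^{(1-1/p)/7}$ |
| $8<p<\infty$ | degenerate | $(\varepsilon^2\log\varepsilon^{-1})^{(1+1/p)/3}$ |

**Remark 2.1.** The exponents agree at $p=p_1$ and at $p=p_2$. Monotonicity of $\|f\|_p$ in $p$ therefore gives the power of $\varepsilon$ at these two values. We do not determine the logarithmic factors there, and we do not obtain sharp constants.

## 3. Test procedures

Below, $C$ and $c$ denote positive constants which may change from line to line. Put $\gamma=2/q-1\in(0,1]$, and let $q'$ be the exponent conjugate to $q$.

### 3.1. Dyadic levels

For $j\ge0$ and $n=2^j$, the *level* $j$ is the vector $v=(v_k)_{n\le k<2n}$, indexed by $\mathbb Z_n$. Its time samples are
$$y=Fv,\qquad (Fv)_l=n^{-1/2}\sum_kv_ke(kl/n).$$
The map $F$ is unitary, so $y$ is also observed in standard noise. The vector $Fy$ is the reflection of $v$. Norms of vectors refer to counting measure.

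Let $f^{(j)}$ be the part of $f$ with frequencies $n\le|k|<2n$. The theorems of M. Riesz and of Marcinkiewicz and Zygmund ([20], Chs. VII and X) give
$$\|f^{(j)}\|_p\asymp\varepsilon n^{1/2-1/p}\|y\|_p,\tag{3.1}$$
with constants depending only on $p$. We also use the Hölder and Hausdorff–Young inequalities
$$\|x\|_{q'}\le\|x\|_\infty^\gamma\|x\|_2^{1-\gamma},\qquad\|Fx\|_{q'}\le n^{-\gamma/2}\|x\|_q.\tag{3.2}$$

The Euclidean distance from $x$ to the $l_\infty$-ball of radius $\lambda$ is
$$D_\lambda(x)=\|(|x|-\lambda)_+\|_2=\max_{\|\phi\|_2\le1}\big(\operatorname{Re}\langle x,\phi\rangle-\lambda\|\phi\|_1\big).\tag{3.3}$$
Hence $D_{\lambda+\lambda'}(x+x')\le D_\lambda(x)+D_{\lambda'}(x')$ and
$$|\langle x,u\rangle|\le\lambda\|u\|_1+D_\lambda(x)\|u\|_2.\tag{3.4}$$
Finally, let $\mu$ be the uniform probability on $\mathbb Z_n$, and put $P_B=F^{-1}\mathbf 1_BF$ for $B\subset\mathbb Z_n$.

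### 3.2. Basic tests

Call a set of signals *$K$-detectable* if some test of $v=0$ against it has both errors at most $e^{-K}$. A union of at most $e^{K'}$ sets, each $(K+K')$-detectable, is $K$-detectable.

**Lemma 3.1.** *Let $K\ge1$ and $t\ge0$, let $P$ be an orthogonal projection, and let $B\subset\mathbb Z_n$. The following sets are $K$-detectable:*
$$\big\{v:\|Pv\|_2^2\ge6\sqrt{K\operatorname{rank}P}+9K\big\},\qquad\big\{v:D^2_{(t+2)\sqrt{\mu(B)}}(P_Bv)\ge6\sqrt{Kn}\,e^{-t^2/2}+9K\big\}.$$

*Proof.* Let $\Psi\ge0$ be 1-Lipschitz, and reject when $\Psi(x)>(\mathbf E_0\Psi^2)^{1/2}+\sqrt K$. By Gaussian concentration and $\operatorname{Var}\Psi\le1$, both errors are at most $e^{-K}$ provided that
$$\mathbf E_v\Psi^2-\mathbf E_0\Psi^2\ge6(K\mathbf E_0\Psi^2)^{1/2}+9K.$$
For the first set take $\Psi(x)=\|Px\|_2$.

For the second put $d=\sqrt{\mu(B)}$ and $\Psi(x)=D_{td}(P_Bx)$. Then $\mathbf E_v\Psi^2=\sum_kg(|(P_Bv)_k|)$, where $g(a)=\mathbf E(|a+d\xi_1|-td)_+^2$ and $g(0)\le d^2e^{-t^2}$. Convexity gives $g(a)\ge g(0)$ and $g(a)\ge(a-td)_+^2$. Hence $g(a)-g(0)\ge(a-(t+2)d)_+^2$. ∎

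**Lemma 3.2.** *Let $k\ge2$ be even and $H\ge1$. Against $\{\|v\|_k^k\ge H\sqrt n\}$ there is a test with first kind error at most $C_kH^{-2}$ and second kind error at most $C_kH^{-2/k}$.*

*Proof.* The statistic $\|x\|_k^k-\mathbf E_0\|x\|_k^k$ has mean at least $\|v\|_k^k$ and variance at most $C_k(n+\|v\|_k^{2k-2})$. Compare it with $H\sqrt n/2$ and apply Chebyshev's inequality. ∎

Both lemmas apply equally to $y$.

### 3.3. Signals concentrated in time and in frequency

Let $W=W(A,\lambda,N)$ be the set of $v\in\mathbb C^n$ such that $\|v\|_q\le A$ and $|y_l|>\lambda$ for at least $N\ge1$ indices $l$. Define $\mathcal E$ and $G$ by
$$\mathcal E=N\lambda^2=A^2\Big(\frac G{n\lambda^2}\Big)^\gamma.\tag{3.5}$$
One may think of $G$ as the energy per time-frequency cell. By (3.2),
$$G\le\mathcal E\quad\text{if }W\ne\emptyset.\tag{3.6}$$

**Proposition 3.1.** *There is $C=C(q)$ such that $W$ is $K$-detectable whenever $K\ge\log4n$ and $G\ge CK\log(2+G/\lambda^2)$.*

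Near the hardest signals the logarithm can be replaced by an iterated one.

**Proposition 3.2.** *For $c\ge1$ and $\delta>0$ there is $C$ such that the following holds for large $n$. Put $I=[\log^{-c}n,\log^cn]$. Let $1\le Q\le\log^cn$ and $\mathcal E/\sqrt n\in I$. Assume that either* (a) *$N/\sqrt n\in I$ or* (b) *$N/n\in I$. If*
$$G\ge CQ^\delta\log\log n,$$
*then $W\cap\{\|v\|_2^2\le Q\mathcal E\}$ is $(\log n)$-detectable.*

These propositions are proved in Sections 5 and 7. Their tests scan large finite families, and we make no claim about computational cost.

## 4. Arithmetic types: lower bounds

Let $w,w'$ be independent draws from a prior on $\mathbb R^n$, used either as $v$ or as $y$ on one level. The second moment of the likelihood ratio is $Z=\mathbf Ee^{2\langle w,w'\rangle}$, and
$$\beta(\alpha,S_\varepsilon)\ge1-\alpha-\sqrt{Z-1}-\mathbf P(f\notin S_\varepsilon).\tag{4.1}$$

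### 4.1. The prior

Put $L'=\lfloor\frac18\log\log n\rfloor$ and $L=2L'-1$, so that $e^{2L}\le\sqrt{\log n}$. Let $\phi_l=\min(l+1,L-l)/L'$ for $0\le l<L$. The function $\Phi(t)=\sum_l\phi_le(lt)$ satisfies
$$|\Phi(t)|=\frac{\sin^2\pi L't}{L'\sin^2\pi t}.$$

Choose $h$ uniformly among the primes in $(L,n^{1/3}]$. For large $n$ there are at least $n^{1/4}$ of them. Partition $\{0,\dots,n-1\}$, except for fewer than $hL$ points, into $N_h\sim n/L$ progressions $\{a,a+h,\dots,a+(L-1)h\}$. Put $w_{a+lh}=\eta_a\phi_l$, and $w=0$ at the remaining points. Here the $\eta_a\in\{0,\pm1\}$ are independent and symmetric, with
$$\mathbf P(\eta_a\ne0)=\varpi=c_0n^{-1/2},\qquad0<c_0<1.$$

**Lemma 4.1.** $Z\le e^{8c_0^2}+o(1)$.

*Proof.* Given $h=h'$, the expectation is at most $(1+\varpi^2e^{2L})^n\le\exp\sqrt{\log n}$. This event has probability at most $n^{-1/4}$, so it contributes $o(1)$.

Let $h\ne h'$. Progressions from the two partitions then share at most one point. Hence $2\langle w,w'\rangle=\sum_a\eta_aU_a$, where $U_a$ is a combination of at most $L$ variables $\eta'_{a'}$ with coefficients in $[0,2]$. Averaging over $\eta$ gives $\prod_aV_a$, with $V_a=1+\varpi(\cosh U_a-1)$.

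Each $V_a$ shares variables with fewer than $L^2$ others. The factors can therefore be split into $L^2$ classes, each consisting of independent factors. Since $L^2\varpi e^{2L}\le1$ and $\mathbf E\cosh U_a\le1+4L\varpi$, Hölder's inequality gives
$$\mathbf E\prod_aV_a\le\prod_a\big(\mathbf EV_a^{L^2}\big)^{1/L^2}\le(1+8L^3\varpi^2)^{N_h/L^2}\le e^{8c_0^2}.\qquad∎$$

With probability tending to one, the number of nonzero $\eta_a$ is $(1+o(1))c_0\sqrt n/L$. Put $g(t)=\sum_a\eta_ae(at)$. We take for $n$ a power of two within a factor 2 of $c_1n_\varepsilon$, with $c_1$ small. The constants below may depend on $c_0$.

### 4.2. Type $A_1$

Let $v=w$. Then $\|v\|_q^q\le2\sqrt n$ with probability tending to one. By (2.1), $f$ then lies in the ellipsoid.

Let $I$ be the set of $t\in[0,1]$ for which $ht$ is within $1/(4L)$ of an integer. Its measure is $|I|=1/(2L)$, and $|\Phi(ht)|\ge cL$ on $I$. Given $h$, the variable $\int_I|g|^2$ has mean $\varpi N_h|I|\to\infty$. By Parseval's identity for $\mathbf 1_I$, its variance is at most $3\varpi N_h|I|$. So, with probability tending to one, the theorem of M. Riesz and Hölder's inequality give
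$$\|f\|_p\ge c\varepsilon\|\Phi(h\,\cdot)g\|_p\ge c\varepsilon L|I|^{1/p-1/2}\Big(\int_I|g|^2\Big)^{1/2}\ge c\varepsilon n^{1/4}L^{1/2-1/p}\ge c\rho_\varepsilon^*.$$

### 4.3. Type $A_2$

Let $y=w$. Then $|v_k|=n^{-1/2}|\Phi(hk/n)g(k/n)|$. Since $h$ is odd, multiplication by $h$ permutes $\mathbb Z_n$. Hence
$$\mathbf E\|v\|_q^q\le(\varpi/L)^{q/2}\sum_{k\in\mathbb Z_n}|\Phi(k/n)|^q\le Cn^{1-q/4}L^{q/2-1}.$$
By (2.2) and Markov's inequality, $f$ lies in the ellipsoid with probability at least $1-c_0$, if $c_1$ is small enough. With probability tending to one we also have $\|y\|_p^p\ge c\sqrt n$, so $\|f\|_p\ge c\rho_\varepsilon^*$ by (3.1).

In both cases, apply (4.1) and let $c_0\to0$. This proves the lower bounds of Theorem 3.

## 5. Proof of Proposition 3.1

Put $L=G/\lambda^2$, so that $A=\lambda\sqrt N(n/L)^{\gamma/2}$. Let $v\in W$. Choose a vector $b$ with exactly $N$ nonzero entries, all in $\{\pm1,\pm\mathrm i\}$, such that $\operatorname{Re}\langle y,b\rangle\ge N\lambda/2$. Put
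$$\zeta=Fb,\qquad\theta^2=c_2NL/n,\qquad r=\lceil C_2(N/L)\log(2+L)\rceil,$$
where $c_2$ is small and $C_2c_2$ is a large absolute constant.

Sample $r$ nonzero entries of $b$ uniformly with replacement, and give each the weight $N/r$. Let $\zeta'$ be the image of the resulting vector under $F$. Then $\mathbf E\zeta'=\zeta$. Each $\zeta'_k$ has variance at most $\sigma^2=N^2/(rn)\le\theta^2$, and Hoeffding's inequality gives
$$\mathbf P(|\zeta'_k-\zeta_k|>x)\le4e^{-x^2/(4\sigma^2)}.$$

Put $\phi_k=\zeta'_k(1-\theta/|\zeta'_k|)_+$. If $|\zeta_k|\le\theta/2$, then $\mathbf E|\phi_k|^2\le C\theta^2/(2+L)\le CN/n$. Otherwise $\mathbf E|\phi_k|^2\le5|\zeta_k|^2$. Thus $\mathbf E\|\phi\|_2^2\le CN$, with an absolute constant.

The vector $\zeta-\mathbf E\phi$ has $l_\infty$-norm at most $\theta$ and $l_2$-norm at most $C\sqrt N$. By (3.2),
$$|\langle Fy,\zeta-\mathbf E\phi\rangle|\le CA\theta^\gamma N^{(1-\gamma)/2}=Cc_2^{\gamma/2}N\lambda\le N\lambda/4.$$
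Therefore $\mathbf E\operatorname{Re}\langle Fy,\phi\rangle\ge N\lambda/4$. So some sample gives $\phi\ne0$ with
$$|\langle Fy,\phi\rangle|^2\ge c\,\mathcal E\|\phi\|_2^2.$$

As $v$ ranges over $W$, at most $(4n)^r$ vectors $\phi$ occur. By Lemma 3.1 for projections of rank one, $W$ is $K$-detectable if $\mathcal E\ge C(K+r\log4n)$. This follows from the assumptions, (3.6) and $N/L=\mathcal E/G$. ∎

## 6. Fourier transforms of unpredictable sparse vectors

Put $\hat u=\sqrt n\,Fu$, and denote the inverse map by $z\mapsto z^\vee$. Then $\int|\hat u|^2d\mu=\|u\|_2^2$ and $(zz')^\vee=z^\vee*z'^\vee$.

The next lemma concerns vectors whose support has small intersection with every set of two fixed families. It shows that $\hat u$ has light tails outside a set which has a very short description.

**Lemma 6.1.** *Let $m\ge2$ be an integer, $a\ge1$ and $M=\log^an$. There is $a'=a'(a,m)$ with the following property. For large $n$ and each $\Theta\ge M^{-1/m}$, there are families $\mathcal B,\mathcal J_1,\mathcal J_2$ of subsets of $\mathbb Z_n$ and numbers $\ell_i\ge\log(n|\mathcal J_i|)$, with $\log|\mathcal B|\le\log^{a'}n$, such that the following holds.*

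*Suppose that $u$ is supported by $T$ and*
$$\|u\|_2\le2,\qquad\|u\|_\infty\le Mn^{-1/4},\qquad\|\hat u\|_\infty\le M,\tag{6.1}$$
$$|T|\le M\sqrt n,\qquad|T\cap J|\le M\sqrt{|J|\ell_i}\quad(J\in\mathcal J_i,\ i=1,2).\tag{6.2}$$
*Then some $B\in\mathcal B$ satisfies*
$$\Theta\mu(B)\le\|P_Bu\|_2^2+M^{-1},\qquad\int_{B^c}|\hat u|^{2m}d\mu\le C_m\Theta^{m-1},\tag{6.3}$$
*where $C_m$ depends only on $m$.*

### 6.1. Reduction to an identity

We use three negative powers of $\log n$:
$$\delta_1=M^{-16m-32},\qquad\delta_2=\delta_1^{8(4m+1)},\qquad\delta_3=\delta_2^2.$$

The real and imaginary parts of $\hat u$ are transforms of vectors which satisfy (6.1) and are supported by $T\cup(-T)$. Our families $\mathcal J_i$ will be closed under reflection. We treat the two parts separately and take the union of the two resulting sets $B$. So assume that $z=\hat u$ is real and that (6.2) holds with $2M$ in place of $M$.

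Put $\varrho=(z^2)^\vee$ and $H_0=\{h:|\varrho(h)|>\delta_3\}$. Then $|H_0|\le M^4\delta_3^{-2}$. Consider the real function
$$\omega\mapsto\sum_{h\in H_0}\varrho(h)e(h\omega/n).$$
Round its coefficients to the grid $n^{-2}\mathbb Z[\mathrm i]$ and take the real part. This changes it by at most $1/n$; call the result $S$. The logarithm of the number of possible functions $S$ is at most a power of $\log n$. Let $\mathcal B$ consist of all unions of two sets of the form $\{S>\Theta\}$.

Let $\chi$ be the indicator of $B=\{S>\Theta\}$ or of its complement. We shall prove that
$$\Big|\int\chi z^{d+1}d\mu-d\int\chi z^{d-1}S\,d\mu\Big|\le\frac1{2M},\qquad1\le d<2m.\tag{6.4}$$
This is the integration by parts formula for a Gaussian variable of variance $S$.

With $\chi=\mathbf 1_B$ and $d=1$, (6.4) gives $\Theta\mu(B)\le\int_Bz^2d\mu+1/(2M)$. With $\chi=\mathbf 1_{B^c}$, it shows that $I_k=\int_{B^c}z^{2k}d\mu$ satisfies
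$$I_1\le4,\qquad I_k\le(2k-1)\Theta I_{k-1}+M^{-1}\quad(2\le k\le m).$$
Since $M^{-1}\le\Theta^{k-1}$, induction gives $I_m\le C_m\Theta^{m-1}$. So (6.4) implies the lemma.

### 6.2. Difference sets

Put $r=\lceil\delta_2^{-1/2}\rceil$. Let $\mathcal J_1$ consist of all sets $\{k_a-h_b:1\le a,b\le r\}$, and put $\ell_1=3r\log n$.

We claim that every $\nu\ge0$ with $\|\nu\|_1\le1$ and $\|\nu\|_\infty\le r^{-4}$ satisfies
$$\#\{k:(\nu*\mathbf 1_T)(k)>M^2r^{-1/2}\}<r^4.\tag{6.5}$$
Increase $\nu$ to a probability with the same bound on its atoms. If (6.5) fails, draw $k_1,\dots,k_r$ uniformly from the set in (6.5) and $h_1,\dots,h_r$ from $\nu$, all independently.

The expected number of pairs $(a,b)$ with $k_a-h_b\in T$ exceeds $M^2r^{3/2}$. Two different pairs give the same difference with probability at most $r^{-4}$. So some $J\in\mathcal J_1$ has $|T\cap J|>M^2r^{3/2}-1$. For large $n$ this contradicts the bound $2M\sqrt{3r^3\log n}$ from (6.2).

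### 6.3. Proof of the identity

Put
$$g=(\chi z^{d-1})^\vee,\qquad H=H_0\cup\{|g|>\delta_2\},\qquad w=(\chi z^d)^\vee-d\,(g\mathbf 1_H)*u.$$
Then $\|g\|_2\le M^{d-1}$ and $\|w\|_2\le(d+1)M^d$, and $|H|$ is at most a power of $\log n$. By Parseval's identity,
$$\langle w,u\rangle=\int\chi z^{d+1}d\mu-d\sum_{h\in H}g(h)\overline{\varrho(h)}.$$
The part of the sum over $H\setminus H_0$ is at most $\delta_3\|g\|_2^2/\delta_2\le M^{-2}$. The part over $H_0$ equals $\int\chi z^{d-1}S\,d\mu+O(M^d/n)$. So it is enough to prove
$$\langle w,u\rangle=O(M^{-2}).\tag{6.6}$$
We do this by showing that $w$ can be predicted from small samples of $u$.

*Sampling.* Obtain $u_1,\dots,u_d$ independently from $u$ by keeping each entry with probability $\delta_1$ and dividing the kept entries by $\delta_1$. Put $z_i=\hat u_i$. Let $\psi$ be any vector independent of $u_i$. By Hoeffding's inequality, with probability $1-o(1)$,
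$$|\operatorname{supp}u_i|\le4\delta_1M\sqrt n,\qquad\|z_i\|_\infty\le\delta_1^{-2},$$
$$|\psi*(u_i-u)|\le\delta_1^{-2}n^{-1/4}\big(|\psi|^2*\mathbf 1_T\big)^{1/2}\quad\text{on }\mathbb Z_n.\tag{6.7}$$
We use (6.7) for at most two vectors $\psi$ for each $i$, both determined by the earlier samples. Fix samples for which all these inequalities hold.

Put $g_i=(\chi z_1\cdots z_{i-1}z^{d-i})^\vee$, so that $g_1=g$ and $\|g_i\|_2\le\delta_1^{-2d}$. For $i<d$ we have $g_{i+1}-g_i=\psi*(u_i-u)$, where $\psi=(\chi z_1\cdots z_{i-1}z^{d-i-1})^\vee$. Since $|\psi|^2*\mathbf 1_T\le\|\psi\|_2^2\le\delta_1^{-4d}$, (6.7) gives
$$\|g_i-g\|_\infty\le n^{-1/5},\qquad1\le i\le d.\tag{6.8}$$

*Replacing the factors one at a time.* We have
$$(\chi z_1\cdots z_d)^\vee-(\chi z^d)^\vee=\sum_{i=1}^dg_i*(u_i-u).$$
Write $g_i=g\mathbf 1_H+(g_i-g)\mathbf 1_H+g_i\mathbf 1_{H^c}$, and put $\tau_0=M^{-4}n^{-1/4}$. By (6.8), the second part contributes $o(\tau_0)$ at every point.

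For the third part, apply (6.5) to $\nu=\delta_1^{4d}|g_i|^2\mathbf 1_{H^c}$, whose entries are at most $r^{-4}$ by (6.8). Then (6.7) shows that, outside fewer than $r^4$ points,
$$|(g_i\mathbf 1_{H^c})*(u_i-u)|\le\delta_1^{-2d-2}M\delta_2^{1/8}n^{-1/4}=o(\tau_0).$$
Consequently, outside a set $J_0$ of at most $dr^4$ points, $w$ differs by $o(\tau_0)$ from
$$w^*=(\chi z_1\cdots z_d)^\vee-\sum_{i=1}^d(g\mathbf 1_H)*u_i.$$

*The predicted set.* Round the entries of $g\mathbf 1_H$ and of the $u_i$ to the grid $n^{-2}\mathbb Z[\mathrm i]$. This changes $w^*$ by at most $1/n$. After rounding, put $J=\{|w^*|>2\tau_0\}$.

The set $J$ is determined by $d$, $\chi$ and these rounded vectors. They have $O(\delta_1M\sqrt n)$ nonzero entries in all, each with $n^{O(1)}$ possible positions and values. Let $\mathcal J_2$ consist of all sets which can arise in this way, together with their reflections. We may take $\ell_2=\delta_1M^3\sqrt n$.

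On $J\setminus J_0$ we have $|w|>\tau_0$. Hence $|J|\le M^{2d+9}\sqrt n$, and (6.2) gives
$$|T\cap(J\cup J_0)|\le3M^{d+7}\sqrt{\delta_1n}.$$
Outside $J\cup J_0$ we have $|w|\le3\tau_0$. Therefore
$$|\langle w,u\rangle|\le3\tau_0\|u\|_1+\|w\|_2\|u\|_\infty|T\cap(J\cup J_0)|^{1/2}\le6M^{-2}+M^{2d+6}\delta_1^{1/4}.$$
This proves (6.6), and with it Lemma 6.1. ∎

## 7. Proof of Proposition 3.2

Lemma 6.1 requires a bound on $\|\hat u\|_\infty$, which the peaks of a signal need not satisfy. We shall apply it to the difference between the peaks of two signals.

### 7.1. Construction of the test

Choose $m\ge2$ with $1/(m-1)\le\delta$. Increasing $A$ enlarges $W$, so we may assume that
$$G=C_*Q^{1/(m-1)}\log\log n.$$
The constant $C_*$ is chosen last. We may also assume $N\le n$. Put $W'=W\cap\{\|v\|_2^2\le Q\mathcal E\}$ and
$$\eta=1/40,\qquad e_0=\eta\sqrt{\mathcal E},\qquad\sigma^2=\sqrt n\log^{-2c-1}n,\qquad\tau^{2m-2}=C_mQ/\eta^2.$$
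Note that $\sigma^2=o(\mathcal E/Q)$. To each $v\in W'$ we attach a vector $x$, a set $T$, and a vector $b$ supported by $T$ with $\|b\|_2\le1$.

*Case (a).* Put $x=y$. Let $T$ consist of $N$ indices at which $|y_l|>\lambda$, and put $b=N^{-1/2}(y/|y|)\mathbf 1_T$.

*Case (b).* Put $x=v$ and define $\varsigma$ by $\varsigma^{2-q}A^q=e_0^2$. Put
$$T=\{|v|>\varsigma\},\qquad w=v\mathbf 1_T,\qquad b=w/\sqrt{Q\mathcal E}.$$
By (3.5), $\varsigma^2$ is a constant multiple of $GN/n$. The bound $\|v\|_q\le A$ gives
$$\|v-w\|_2\le e_0,\qquad|T|\le e_0^2/\varsigma^2,\qquad\|w\|_1^2\le e_0^4/\varsigma^2\le C\mathcal En\lambda^2/G.\tag{7.1}$$

In both cases $|x|\ge\log^{-c'}n$ on $T$ and $|T|\le\sqrt n\log^{c'}n$, where $c'$ depends only on $c$.

Fix $a$ large in terms of $c$ and $m$, and let $a'$ be given by Lemma 6.1. Put $t=C_1\sqrt{\log\log n}$, with $C_1$ large in terms of $a'$ and $c$. Take the families of Lemma 6.1 for
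$$\Theta=\frac{20t^2}{\eta^2\lambda^2}\ \text{ in case (a)},\qquad\Theta=\frac{n\lambda^2}{16\tau^2Q\mathcal E}\ \text{ in case (b)}.$$
Both values exceed $M^{-1/m}$ when $a$ is large.

Call $v\in W'$ *tame* if
$$\|x\|_\infty^2\le C\log n,\qquad\|x\mathbf 1_J\|_2^2\le C\big(\sqrt{|J|\ell_i}+\ell_i\big)\quad(J\in\mathcal J_i),\tag{7.2}$$
$$D_{t\sqrt{\mu(B)}}(P_Bx)\le\sigma\quad(B\in\mathcal B).\tag{7.3}$$
By Lemma 3.1, the signals which are not tame form a $(2\log n)$-detectable set. For (7.3) we use the second part of that lemma with $K$ a power of $\log n$. This is the source of the iterated logarithm.

Let $\mathcal U$ be the set of vectors $b$ attached to tame signals. Their $l_1$-norms are at most $b_1=n^{1/4}\log^{c'}n$. Each of them is therefore in the convex hull of the $4n$ vectors with a single nonzero entry, equal to $\pm2b_1$ or $\pm2\mathrm ib_1$.

Average $r=\lfloor\sigma^2/\log4n\rfloor$ random terms of this convex combination. By Hoeffding's inequality, the transform of some such average is within $Cb_1\sqrt{\log n/r}$ of $\hat b$ in the supremum norm. There are at most $e^{\sigma^2}$ averages. Group the elements of $\mathcal U$ according to their averages, and select one element in each group.

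We obtain $\mathcal U_0\subset\mathcal U$ with $\log|\mathcal U_0|\le\sigma^2$ such that, if $a$ is large, each $b\in\mathcal U$ has a partner $b'\in\mathcal U_0$ with
$$\|\hat b-\hat b'\|_\infty\le M.$$
We mark with a prime the objects which belong to a tame signal producing $b'$.

Attach to each $b'\in\mathcal U_0$ a vector $\phi$ with $\|\phi\|_2\le1$. In case (a) take $\phi=b'$. In case (b) take a maximizer in (3.3) for $D_{\lambda/4}(Fw')$. By Lemma 3.1, the signals which violate
$$|\langle y,\phi\rangle|\le4\sigma\quad\text{for all these }\phi\tag{7.4}$$
form a $(2\log n)$-detectable set. It remains to show that no tame signal satisfies (7.4).

Suppose that one does, and put $u=b-b'$. If $a$ is large, (7.2) and the lower bound for $|x|$ on $T$ show that $u$ and $T\cup T'$ satisfy (6.1) and (6.2). (The last inequality of (6.2) is automatic when $|J|\le\ell_i$.) Let $B$ be the set from (6.3). Put
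$$B_1=B^c\cap\{|\hat u|^2>\tau^2\Theta\},\qquad B_2=B^c\setminus B_1.$$
By (6.3) and the choice of $\tau$,
$$\|P_{B_1}u\|_2\le\eta/\sqrt Q.\tag{7.5}$$
Note that $t^2\tau^2/G$ can be made arbitrarily small by increasing $C_*$.

### 7.2. The case (a)

By (7.4), $\operatorname{Re}\langle y,u\rangle\ge\sqrt{\mathcal E}-4\sigma$. We estimate the parts of $\langle y,u\rangle$ which correspond to $B$, $B_1$ and $B_2$.

We have $\mu(B)\le5/\Theta$ and $\|u\|_1\le2\sqrt N$. So (3.4) and (7.3) give
$$|\langle P_By,u\rangle|\le2t\sqrt{5N/\Theta}+2\sigma=e_0+2\sigma.$$
By (7.5), $|\langle y,P_{B_1}u\rangle|\le e_0$. Finally, (3.2) and (3.5) give, for large $C_*$,
$$|\langle y,P_{B_2}u\rangle|\le A\|\mathbf 1_{B_2}Fu\|_{q'}\le2A(\tau^2\Theta/n)^{\gamma/2}=2\sqrt{\mathcal E}\,(\tau^2\Theta\lambda^2/G)^{\gamma/2}\le e_0.$$
Thus $\sqrt{\mathcal E}\le3e_0+6\sigma$, which is false for large $n$.

### 7.3. The case (b)

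Put $X=\max(\|P_Bw\|_2,\|P_Bw'\|_2)$. We may assume $M\ge Q/\eta^2$. Then (6.3) gives
$$\mu(B)\le64\tau^2(X+e_0)^2/(n\lambda^2).$$
By (3.4), (7.1) and (7.3), for large $C_*$ and $n$,
$$\|P_Bw\|_2^2\le|\langle P_Bv,w\rangle|+e_0X\le t\sqrt{\mu(B)}\,\|w\|_1+\sigma\sqrt{Q\mathcal E}+e_0X\le2e_0X+2e_0^2.$$
The same holds for $w'$, because $v'$ is tame. Hence $X\le3e_0$.

On $B_2$ we have $|F(w-w')|\le\lambda/4$. Together with (7.5), this gives
$$D_{\lambda/4}(F(w-w'))\le2X+e_0\le7e_0.$$
By the choice of $\phi$, (7.1) and (7.4),
$$D_{\lambda/4}(Fw')\le D_{\lambda/4}(F(w-w'))+|\langle Fw,\phi\rangle|\le7e_0+e_0+4\sigma\le9e_0.$$
Since $y=F(v-w)+F(w-w')+Fw'$, we obtain
$$\sqrt{\mathcal E}/2\le D_{\lambda/2}(y)\le17e_0<\sqrt{\mathcal E}/2.$$
This contradiction proves Proposition 3.2. ∎

## 8. Arithmetic types: upper bounds

Let $f$ belong to the ellipsoid. Its level $j$ satisfies $\|v\|_q\le A_j=R2^{-js}/\varepsilon$. We discard sets of signals which can be tested with small errors, and show that $\|f\|_p\le C\rho_\varepsilon^*$ for the remaining signals.

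### 8.1. Bounds on each level

Choose $n_0=2^{j_0}\asymp n_\varepsilon$, and write $j=j_0+i$, $n=2^j$. For $l\in\mathbb Z$ define $\lambda=\lambda_{il}$ by
$$n\lambda^2=2^l\Lambda\sqrt{n_0}\quad(\text{type }A_1),\qquad\lambda^2=2^l\quad(\text{type }A_2).$$
Put
$$\Delta=1+|i|+|l|,\qquad\mathcal E_{il}=\lambda^2\,\#\{|y|>\lambda\},\qquad a_{il}=(n\lambda^2)^{p/2-1}\mathcal E_{il}.$$
By (3.1),
$$\|f\|_p\le C\varepsilon\sum_{i,l}a_{il}^{1/p}.\tag{8.1}$$
So it is enough to prove $a_{il}\le C2^{-c\Delta}a_*$, where $a_*=(\rho_\varepsilon^*/\varepsilon)^p$.

Fix a large even $k$, and then a large $H$. By Lemma 3.2 we may assume that, on all levels,
$$\|v\|_2^2,\ \ \|v\|_k^k,\ \ \|y\|_k^k\ \le\ H(1+|i|)\sqrt n.\tag{8.2}$$
The errors of the combined test tend to zero as $H\to\infty$, uniformly in $\varepsilon$.

Let $\bar{\mathcal E}_i$ be the right-hand side of (8.2), except for type $A_1$ with $i>0$, where we put $\bar{\mathcal E}_i=CH\sqrt{n_0}\,2^{-si/2}$. Then always
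$$\mathcal E_{il}\le\|v\|_2^2\le\bar{\mathcal E}_i.$$
In the exceptional case this follows, for large $k$, from $A_j^q\asymp\sqrt{n_0}\,2^{-sqi}$ and the inequality
$$\|v\|_2^2\le(\|v\|_q^q)^{(k-2)/(k-q)}(\|v\|_k^k)^{(2-q)/(k-q)}.$$

**Lemma 8.1.** *Fix $\theta_0\in(0,1)$ and $\delta>0$, and put $X_{il}=A_j^2(\Lambda/(n\lambda^2))^\gamma$. Apart from a set which can be tested with errors $o(1)$, every signal of the ellipsoid which satisfies (8.2) also satisfies*
$$\mathcal E_{il}\le C2^{\delta\Delta}\,\bar{\mathcal E}_i^{1-\theta}X_{il}^\theta\qquad\text{for all }i,\ l\text{ and }0\le\theta\le\theta_0.\tag{8.3}$$

*Proof.* It is enough to treat $\theta=\theta_0$. Let $c_*$ be a large constant.

Suppose first that $\Delta\ge c_*\Lambda$. Put $K=2j_0\Delta$, so that $K\ge\log4n$ and $\sum_{i,l}e^{-K}\to0$. If $W\ne\emptyset$, then $\log(2+G/\lambda^2)\le K$ by (3.6). By Proposition 3.1 we may discard $W(A_j,\lambda,N)$ for the least $N$ such that $G\ge CK^2$. The remaining signals have $\mathcal E_{il}\le CK^2X_{il}$. Since $j_0\le Ce^\Lambda$, we have $K^2\le C2^{\delta\Delta}$ when $c_*$ is large, and (8.3) follows.

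Suppose now that $\Delta<c_*\Lambda$. Put $Q=(\bar{\mathcal E}_i/X_{il})^{\theta_0}/C'$, with $C'$ large. If $Q\le1$, there is nothing to prove. Otherwise take $N=\lceil\bar{\mathcal E}_i/(Q\lambda^2)\rceil$. For $W(A_j,\lambda,N)$ we have $\|v\|_2^2\le Q\mathcal E$ and
$$G=\Lambda(\mathcal E/X_{il})^{1/\gamma}\ge C'\Lambda Q^{1-\theta_0}.$$
Since $2^\Delta$ is at most a power of $\log n$, Proposition 3.2 applies. Its case (b) holds for type $A_1$, and its case (a) for type $A_2$. We discard these $O(\Lambda^2)$ sets, each of which is $(\log n)$-detectable. The remaining signals have $\mathcal E_{il}<\bar{\mathcal E}_i/Q$, which gives (8.3). ∎

Put $\nu=(p/2-1)/\gamma$. Then $p<p_1$ if and only if $\nu<1/(4s+1)$. Below, $\delta$ is chosen after the exponents $\theta$ and is small enough.

### 8.2. Type $A_1$

By (2.1), $X_{il}\asymp\sqrt{n_0}\,2^{-2si-\gamma l}$. So (8.3) gives
$$a_{il}/a_*\le C2^{\delta\Delta}\,2^{\gamma(\nu-\theta)l}\,2^{-2s\theta i}\big(\bar{\mathcal E}_i/\sqrt{n_0}\big)^{1-\theta}.$$
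Take $\theta\in(\nu,1/(4s+1))$ for $l>0$, and $\theta\in(0,\nu)$ for $l\le0$. The bound then decreases geometrically in $|l|$. It also decreases geometrically in $|i|$. This is clear for $i>0$, and for $i\le0$ it follows from $(1-\theta)/2>2s\theta$.

### 8.3. Type $A_2$

Put $\omega=2s+\gamma+1/2$. By (2.2),
$$X_{il}\asymp\sqrt n\,2^{-\omega i-\gamma l},\qquad a_{il}/a_*\asymp2^{i(p-1)/2+\gamma\nu l}\,\mathcal E_{il}/\sqrt n.$$
By (8.2),
$$\mathcal E_{il}/\sqrt n\le H(1+|i|)\min\big(1,2^{-(k-2)l/2}\big).\tag{8.4}$$
This settles the levels $i\le0$.

Let $i>0$. The inequalities $p>p_1$ and $p<p_2$ are equivalent to $\omega\nu>(p-1)/2$ and $\omega>(p-1)/2$ respectively. So we can choose $\theta<\min(1,\nu)$ with $\omega\theta>(p-1)/2$. For $l\le0$, (8.3) then gives geometric decrease in $i$ and in $|l|$.

For $l>0$, take the geometric mean of (8.3) and (8.4) with weights $1-\theta'$ and $\theta'$. Choose $\theta'>0$ so that $(1-\theta')\omega\theta>(p-1)/2$, and let $k$ satisfy $\theta'(k-2)>p$. This again gives geometric decrease in both indices.

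In both types, (8.1) yields $\|f\|_p\le C\rho_\varepsilon^*$ for all remaining signals, with $C$ depending on $H$. Letting $\varepsilon\to0$ and then $H\to\infty$ completes the proof of Theorem 3. ∎

## 9. Degenerate and trivial types: proofs of Theorems 1 and 2

### 9.1. Lower bounds

Let $y$ have a single nonzero entry $z>0$. Then
$$\|v\|_q=zn^{\gamma/2},\qquad\|f\|_p\asymp\varepsilon zn^{1/2-1/p}.$$
The signal lies in the ellipsoid if $z\le z_n=(R/\varepsilon)(2n)^{-s}n^{-\gamma/2}$.

Under the assumptions of Theorem 1, the choice $z=z_n$ gives $\|f\|_p\ge cR$ for all $n$, while $\|f\|_2\to0$ as $n\to\infty$. This proves Theorem 1.

For Theorem 2, take $z^2=\frac14\log n$, where $n$ is the largest power of two for which $z\le z_n$. Then $\|f\|_p\asymp\rho_\varepsilon^*$. Choose the position of the entry uniformly. Then $Z=1+(e^{2z^2}-1)/n\to1$, and (4.1) gives the lower bound.

### 9.2. Upper bounds

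Choose $n_0=2^{j_0}$ so that $A_{j_0}^2n_0^{-\gamma}\asymp j_0$. Then $\rho_\varepsilon^*\asymp\varepsilon n_0^{1/2-1/p}\sqrt{j_0}$. We use the notation of Section 8, now with $\lambda^2=2^lj_0$. Thus
$$a_{il}/a_*\asymp2^{\gamma\nu(i+l)}\mathcal E_{il}/j_0.$$
By Lemma 3.1 we may assume $\|y\|_\infty^2\le C(j_0+|i|)$ on all levels. So only the indices with $2^l\le C(1+|i|)$ contribute.

Apply Proposition 3.1 with $K=2j_0\Delta$. Its assumption holds when $G\ge C'j_0\Delta^2$, with $C'$ large. Put $x=2^{-(2s+\gamma)i-\gamma l}$. After discarding the corresponding sets $W$, we have
$$\mathcal E_{il}/j_0\le C\Delta^2x.$$
If $\mathcal E_{il}>0$, then (3.5) and (3.6) also give $(\mathcal E_{il}/j_0)^{1-\gamma}\le Cx$. Hence $\mathcal E_{il}/j_0\le C\Delta^2x^\theta$ for every $\theta\ge1$ with $\theta(1-\gamma)\le1$. That is,
$$a_{il}/a_*\le C\Delta^2\,2^{(\gamma\nu-\theta(2s+\gamma))i}\,2^{\gamma(\nu-\theta)l}.\tag{9.1}$$

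The assumption $p>p_2$ means $\gamma\nu>2s+\gamma$; in particular $\nu>1$. So (9.1) with $\theta=1$ shows that the levels $i\le0$ contribute $O(\rho_\varepsilon^*)$ to (8.1).

Let $i>0$. If $p\le q'$, then $\nu(1-\gamma)\le1$. We take $\theta<\nu$ so close to $\nu$ that $\theta(2s+\gamma)>\gamma\nu$, and (9.1) again gives a contribution $O(\rho_\varepsilon^*)$.

If $p>q'$, the Hausdorff–Young and Hölder inequalities give directly
$$\|f^{(j)}\|_p\le2\varepsilon n^{1-1/p-1/q}A_j\le C\rho_\varepsilon^*\,2^{-(s+1/q-1+1/p)i},$$
which is summable over $i>0$. Thus $\|f\|_p\le C\rho_\varepsilon^*$ for all remaining signals, and Theorem 2 follows. ∎

## References

[1] Y. Baraud, Non-asymptotic minimax rates of testing in signal detection. *Bernoulli* **8** (2002) 577–606.

[2] A.R. Barron, Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inform. Theory* **39** (1993) 930–945.

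[3] T.T. Cai, Y.C. Eldar and X. Li, Global testing against sparse alternatives in time-frequency analysis. *Ann. Statist.* **44** (2016) 1438–1466.

[4] O. Collier, L. Comminges and A.B. Tsybakov, Minimax estimation of linear and quadratic functionals on sparsity classes. *Ann. Statist.* **45** (2017) 923–958.

[5] E. Croot and O. Sisask, A probabilistic technique for finding almost-periods of convolutions. *Geom. Funct. Anal.* **20** (2010) 1367–1396.

[6] M.S. Ermakov, Minimax detection of a signal in a Gaussian white noise. *Theory Probab. Appl.* **35** (1990) 667–679.

[7] P. Hall and J. Jin, Innovated higher criticism for detecting sparse signals in correlated noise. *Ann. Statist.* **38** (2010) 1686–1732.

[8] Yu.I. Ingster, Asymptotically minimax hypothesis testing for nonparametric alternatives. I, II, III. *Math. Methods Statist.* **2** (1993) 85–114, 171–189, 249–268.

[9] Yu.I. Ingster, T. Sapatinas and I.A. Suslina, Minimax signal detection in ill-posed inverse problems. *Ann. Statist.* **40** (2012) 1524–1549.

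[10] Yu.I. Ingster and I.A. Suslina, Minimax nonparametric hypothesis testing for ellipsoids and Besov bodies. *ESAIM Probab. Statist.* **4** (2000) 53–135.

[11] Yu.I. Ingster and I.A. Suslina, *Nonparametric Goodness-of-Fit Testing under Gaussian Models.* Springer, New York (2003).

[12] T. Kővári, V.T. Sós and P. Turán, On a problem of K. Zarankiewicz. *Colloq. Math.* **3** (1954) 50–57.

[13] B. Laurent, J.-M. Loubes and C. Marteau, Non asymptotic minimax rates of testing in signal detection with heterogeneous variances. *Electron. J. Stat.* **6** (2012) 91–122.

[14] O.V. Lepski and V.G. Spokoiny, Minimax nonparametric hypothesis testing: the case of an inhomogeneous alternative. *Bernoulli* **5** (1999) 333–358.

[15] G. Pisier, Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*, Exp. 5, École Polytechnique, Palaiseau (1981).

[16] M. Rudelson and R. Vershynin, On sparse reconstruction from Fourier and Gaussian measurements. *Comm. Pure Appl. Math.* **61** (2008) 1025–1045.

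[17] W. Rudin, Trigonometric series with gaps. *J. Math. Mech.* **9** (1960) 203–227.

[18] V.G. Spokoiny, Adaptive hypothesis testing using wavelets. *Ann. Statist.* **24** (1996) 2477–2498.

[19] V.G. Spokoiny, Adaptive and spatially adaptive testing of a nonparametric hypothesis. *Math. Methods Statist.* **7** (1998) 245–273.

[20] A. Zygmund, *Trigonometric Series*, 2nd ed. Cambridge University Press (1959).
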